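# Optimal Client Sampling for Federated Averaging over Wireless Networks: Fourth-Order Convergence and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging (FedAvg) over a shared wireless uplink serves only some clients in each round. Sampling them independently across rounds gives error $O(R^{-1})$ after $R$ rounds, and cyclic participation gives about $R^{-2}$. This paper determines how fast FedAvg can be when the whole sampling process is optimized together with the step sizes and aggregation weights. For strongly convex losses with Lipschitz Hessians and exact local gradients, the optimal rate is $R^{-4}$. A schedule drawn before training attains it, without momentum or control variates, by making client drift cancel the bias of partial participation. No stable choice of clients, steps and nonnegative weights has a better order, even if the server knows every loss function. Two local steps suffice, whereas one local step cannot beat $R^{-2}$. When no small group of clients dominates and stragglers do not dominate the round time, we also determine the optimal high-accuracy wall-clock time up to a universal constant. The optimal sampling frequency of a client then decreases as the cube root of its time cost.

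**Index Terms:** Federated learning, client sampling, wireless networks, client drift, convergence analysis, lower bounds.

## 1 Introduction

Much of the data used in machine learning is produced on phones and sensors and cannot be moved to a data center. Federated learning (FL) trains a model where the data reside. Its standard algorithm, FedAvg [2], repeatedly asks a few clients to take local gradient steps and then combines their updates.

Two kinds of heterogeneity make the choice of clients important. Clients hold different data, so a small cohort pulls the model in the wrong direction. They also compute and transmit at different speeds, so some cohorts take much longer than others.

Luo et al. [1] treated both effects together. They optimized a sampling distribution that is used independently in every round, and their bound reaches error $\epsilon$ in time of order $\epsilon^{-1}$. In its closed-form case, their solution samples client $i$ in proportion to $p_iG_i/\sqrt{c_i}$. Here $p_i$ is the client's data weight, $G_i$ its gradient size and $c_i$ its time cost. Another line of work drops independence and obtains about $\epsilon^{-1/2}$ rounds by cycling through the clients [6]–[8]. Both lines analyze particular families of schemes, which leaves the underlying question open.

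**Key Question:** *What is the least wall-clock time that any client sampling scheme can achieve for FedAvg, and which scheme achieves it?*

There are three difficulties. (1) Partial participation creates a bias proportional to the step size, which reordering alone does not remove. (2) A remedy must allow parallel cohorts of bounded size and unequal sampling frequencies. (3) A lower bound must cover adaptive selection and varying step sizes.

The main results are as follows.

- *Fourth-Order Convergence:* For prescribed sampling frequencies, we construct a schedule under which FedAvg has error $O(R^{-4})$ (Theorem 1). To our knowledge, the best earlier order for FedAvg with partial participation was $R^{-2}$.

- *A Lower Bound for Every Sampling Rule:* On one real-analytic instance, every stable run with partial participation needs time $\Omega(\epsilon^{-1/4})$ (Theorem 3).

- *Optimal Client Sampling Principle:* Let $\mu$ be the strong convexity constant and $M$ the Lipschitz constant of the Hessians. Under the conditions of Corollary 1, and with a bounded straggling factor, the optimal time and a choice of frequencies attaining it are
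$$T^*(\epsilon)\asymp \frac{M^{1/2}}{\mu^{5/4}\epsilon^{1/4}}\Big(\sum_i (p_iG_ic_i)^{2/3}\Big)^{3/2},\qquad q_i^*\propto\Big(\frac{p_i^2G_i^2}{c_i}\Big)^{1/3}.$$

- *Necessity of Local Steps:* With one local step, every stable run needs time $\Omega(\epsilon^{-1/2})$ on a quadratic instance (Theorem 4). A second local step therefore improves the exponent, although the clients are not assumed to be similar.

These results concern small $\epsilon$ and exact local gradients, so they isolate the error that sampling controls. They also concern FedAvg itself, which keeps only the model between rounds. Methods that store gradients, such as SCAFFOLD [17], can converge linearly and are outside this class.

**Table 1: Main notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N$ | number of clients | $K$ | largest cohort size |
| $E$ | number of local steps | $q_i$ | sampling frequency |
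| $\tau_i$ | computation time | $t_i$ | upload time at unit bandwidth |
| $c_i$ | $t_i/f_{\rm tot}+\tau_i/K$ | $\zeta_i$ | $p_iG_i$ |

## 2 Related Work

Earlier work improves either the sampling probabilities or the order of participation.

Importance sampling lowers the variance of each round [4], and its cost-aware versions lead to square-root laws [1], [5]. For strongly convex FedAvg, this improves the constant in the $R^{-1}$ rate [3]. Optimal time complexities are also known for parallel methods that accumulate gradients [18], which form a different class of algorithms.

Cyclic and reshuffled participation give rates near $R^{-2}$ [6]–[8]. Li and Lyu [8] prove a matching lower bound for reshuffled sequential training with unit aggregation weight. For incremental gradient descent with a constant step, lower bounds of order $R^{-2}$ hold for arbitrary permutations [9], [10].

The closest upper bound is due to Shaw and Whalley [11]. They view minibatching as operator splitting, and obtain a mean squared bias of fourth order in the step size by combining reversed epochs with heavy-ball momentum. Reversal goes back to Strang [13] and is also studied in [9], [12]. Our schedule needs no momentum variable, handles parallel cohorts and unequal frequencies, and has a matching lower bound.

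We use several other known ideas. Second-order expansions of sequential and parallel training appear in [20]. Random ordering is known to cancel the error terms of a product formula that have distinct indices [16]. A third derivative is known to turn fluctuations into bias [19]. Our lower bound is analogous to the order barrier for positive splitting methods [14] and to quadratic obstructions in control theory [15]. Those results concern order conditions and controllability, whereas we bound the cost of an entire adaptive run. The proofs below are self-contained.

Section 3 gives the model. Section 4 constructs and analyzes the schedule. Section 5 optimizes it and proves the lower bounds, and Section 6 concludes.

## 3 Preliminaries and System Model

### 3.1 Federated Averaging

The goal is to minimize $F=\sum_{i=1}^Np_iF_i$, where $p_i>0$ and $\sum_ip_i=1$. Write $w^*$ for the minimizer and $F^*=F(w^*)$.

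Fix $1\le K<N$. In round $r$, the server selects a nonempty cohort $S_r$ of at most $K$ clients. Each $i\in S_r$ starts at $w_r$, takes $E$ gradient steps on $F_i$ of size $\eta_{ri}>0$, and returns $w_{ri}$. The server sets
$$w_{r+1}=w_r+\sum_{i\in S_r}a_{ri}(w_{ri}-w_r),\qquad a_{ri}\ge0. \tag{1}$$
The update in [1] has this form, with weight $p_i/(Kq_i)$ for each draw of client $i$. With $L$ the smoothness constant, we call a run *stable* if
$$\eta_{ri}E\le \frac1L,\qquad \sum_{i\in S_r}a_{ri}\eta_{ri}E\le\frac1L. \tag{2}$$

### 3.2 Round Time over Wireless Networks

We use the timing model of [1]. Clients compute in parallel and share the bandwidth $f_{\rm tot}$ so that they finish together. For $t_i>0$ and $\tau_i\ge0$, the round time $T(S)>\max_{i\in S}\tau_i$ solves
$$\sum_{i\in S}\frac{t_i}{T(S)-\tau_i}=f_{\rm tot}.$$
It is at least each of $\max_{i\in S}\tau_i$ and $\sum_{i\in S}t_i/f_{\rm tot}$, and at most their sum. With $c_i=t_i/f_{\rm tot}+\tau_i/K$, it follows that
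$$\frac12\sum_{i\in S}c_i\le T(S)\le\max_{i\in S}\tau_i+\sum_{i\in S}\frac{t_i}{f_{\rm tot}}. \tag{3}$$

### 3.3 Problem Formulation

A *strategy* chooses the cohorts, steps, weights and final round $R$ of a stable run. It may be random and may know all the functions $F_i$. An *instance* is a family of losses and an initial model satisfying Assumptions 1–3 below. We study
$$\textbf{P1:}\qquad T^*(\epsilon)=\inf_{\text{strategies}}\ \sup_{\text{instances}}\ \mathbb E\sum_{r<R}T(S_r),$$
subject to $\mathbb E F(w_R)-F^*\le\epsilon$ on every instance.

## 4 Convergence Bound for Prescribed Sampling Frequencies

### 4.1 Assumptions on the Learning Model

**Assumption 1.** Each $F_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** Each $\nabla^2F_i$ is $M$-Lipschitz in operator norm.

**Assumption 3.** $\|\nabla F_i(w^*)\|\le G_i$ for each $i$, and $\|w_0-w^*\|\le D$.

All these parameters are positive. Regularized logistic regression is an example. Set
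$$\zeta_i=p_iG_i,\qquad G_{\min}=\min_iG_i,\qquad \bar M=M+L^2/G_{\min}.$$

The letter $C$ denotes universal constants. Constants in $O(\cdot)$, and the thresholds implied by "small", may depend on all the parameters. They do not depend on the instance, its dimension or any random outcome.

### 4.2 Sampling and Aggregation

Let $E\ge2$ and fix a step scale $h>0$. A *visit* of client $i$ with *mass* $m>0$ and *drift parameter* $\theta\in(0,1]$ uses
$$\eta=\frac{\theta hmp_i}{E-1},\qquad a=\frac{E-1}{\theta E}. \tag{4}$$
To first order, it moves the model by $-hmp_i\nabla F_i$. The parameter $\theta$ sets the amount of client drift. For $E=2$ and $\theta=1$, a visit is one step of Heun's method.

A *unit* of *length* $\ell$ is a list of rounds in which every client has total mass $\ell$. Let $m_{ri}$ be the mass of client $i$ in round $r$, taken to be zero if the client is absent. The *overlap matrix* of a list of rounds is
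$$\Gamma_{ij}=\sum_rm_{ri}m_{rj}\quad(i\ne j),\qquad \Gamma_{ii}=\sum_r(1-\theta_{ri})m_{ri}^2 .$$
We will see that the leading bias cancels when all entries of $\Gamma$ are equal.

Fix a probability vector $q$ with $0<Kq_i\le2$. Let $m_i\ge 2$ be the power of two in $[4/(Kq_i),\,8/(Kq_i))$, and let $P=\max_im_i$. The *strata* of client $i$ are the consecutive intervals of length $m_i$ in $[0,P)$. A *frame* is a random unit of length $P$ in which client $i$ makes one visit of mass $m_i$ in each stratum. Visits are executed in time order, in one of two modes.

- *Sequential mode* ($K<64$). Visit times are independent and uniform in their strata. Each visit is its own round and has $\theta=1$.
- *Parallel mode* ($K\ge64$). Visit times are integers drawn as in Lemma 1. Visits with the same time form a round, and client $i$ uses $\theta=1-1/m_i$.

**Lemma 1 (Bounded Cohorts).** *If $K\ge64$, the integer visit times can be drawn so that every round has at most $K$ clients and, for any three clients, all their visit times are independent and uniform in their strata.*

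*Proof.* We first construct $n$ uniform signs, any three of which are independent, whose sum has absolute value at most $\sqrt n+2$. Among the integers with the parity of $n$, take the nearest ones below and above $\sqrt n$. Let $Y$ be supported on them, with $\mathbb EY^2=n$. Choose a uniformly random sign vector whose sum has absolute value $Y$. Odd moments vanish by symmetry. Pair correlations vanish by exchangeability and $\mathbb EY^2=n$.

Now work down the dyadic subintervals of $[0,P)$. An interval holds the visits passed down by its parent, together with those whose stratum it is. It divides them between its two halves using a fresh sign vector. The signs received by any three clients are independent and uniform, which gives the stated independence.

An interval holding $n$ visits passes at most $(\sqrt n+\sqrt2)^2/2$ to each half. Put $b_k=\sum_{i:m_i\ge2^k}2^k/m_i$, so that $b_{k-1}=b_k/2+\#\{i:m_i=2^{k-1}\}$. Since $(4+\sqrt2)/\sqrt2<4$, induction shows that an interval of length $2^k$ holds at most $(\sqrt{b_k}+4)^2$ visits. Finally, $b_0\le K/4$ and $(\sqrt K/2+4)^2\le K$. ∎

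A sequential frame has $\Gamma=0$. A parallel frame has $\Gamma_{ii}=P$ and $\mathbb E\Gamma_{ij}=P$. Algorithm 1 removes the remaining fluctuation with extra units called *patches*.

> **Algorithm 1: FedAvg with Balanced Overlaps**
>
> Set $B=1$ in sequential mode and $B=(3N^5P^2)^4$ in parallel mode. For cycles $n=0,1,\dots$, use $h=6/(4BP\mu(n+n_0))$ and do the following.
>
> 1. Draw $B$ independent frames. Let $\Gamma$ be their total overlap matrix and $\Gamma^*$ its largest entry.
> 2. For each $i<j$, add a patch in which $i$ and $j$ share one round and every other client has its own round. All its visits have mass $\sqrt{\Gamma^*-\Gamma_{ij}}$ and $\theta=1$.
> 3. Add a patch in which every client has its own round, with mass $\sqrt{2(\Gamma^*-\Gamma_{11})}$ and $\theta=1/2$. Discard all patches of length zero.
> 4. List these frames and patches, and the time reversal of each, as $U_1,\dots,U_J$.
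> 5. Run $U_1,\dots,U_J,U_J,\dots,U_1$ using (1) and (4).

The schedule does not depend on the training trajectory. After Step 3, every entry of the total overlap matrix equals $\Gamma^*$.

Patches occur only in parallel mode, and there are at most $N^2$ of them. The overlaps of a single frame lie in $[0,P^2]$, so $\mathbb E\max_{ij}|\Gamma_{ij}-BP|^2\le N^2BP^4$. The squared length of a patch is at most twice this maximal deviation. Hence
$$N\,\mathbb E\sum_{\text{patches}}\ell^3\le N^3(4N^2BP^4)^{3/4}\le BP. \tag{5}$$
The value of $B$ is chosen only to make this estimate immediate.

### 4.3 Error of One Cycle

Fix a starting point $w$ with $F(w)-F^*\le LD^2$. Define
$$g_i=p_i\nabla F_i(w),\quad A_i=p_i\nabla^2F_i(w),\quad g=\nabla F(w),\quad V=\sum_i\zeta_i^2m_i^2 .$$
Then $\|g\|=O(1)$, $\|A_i\|\le p_iL$ and $\|g_i\|\le\zeta_i+O(\|g\|)$.

We first replace each loss by its quadratic Taylor model at $w$. Represent a point $x$ by the vector $(x-w,1)$, and set
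$$X_i=-\begin{pmatrix}A_i&g_i\\0&0\end{pmatrix},\qquad X=\sum_iX_i,\qquad \mathbf o=\begin{pmatrix}0\\1\end{pmatrix}.$$
Note that $\|X\mathbf o\|=\|g\|$. By (4) and the binomial theorem, the matrix of a round is $I$ plus, for each of its visits,
$$hmX_i+\frac{\theta h^2m^2}{2}X_i^2+\frac{\theta^2(E-2)}{6(E-1)}h^3m^3X_i^3+O(h^4). \tag{6}$$
The matrix of a unit $U$ of length $\ell_U$ can therefore be written as
$$\Phi_U=e^{h\ell_UX}+h^2Z_U+h^3W_U+O(h^4).$$

**Lemma 2 (Drift Cancels Bias).** *If $U$ has overlap matrix $\Gamma$ and $U'$ is its reversal, then $Z_U+Z_{U'}=-\sum_{i,j}\Gamma_{ij}X_iX_j$.*

*Proof.* Let $Y_r=\sum_im_{ri}X_i$. By (6), the $h^2$ coefficients of $\Phi_U$ and $\Phi_{U'}$ add up to
$$\sum_{r\ne r'}Y_rY_{r'}+\sum_{r,i}\theta_{ri}m_{ri}^2X_i^2 .$$
The first sum equals $\ell_U^2X^2-\sum_rY_r^2$. Expand $Y_r^2$, and subtract the term $\ell_U^2X^2$ contributed by the two exponentials. ∎

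**Lemma 3 (Mean of a Frame).** *For a frame or its reversal, $\mathbb EZ_U$ is a multiple of $X^2$, and*
$$\|\mathbb EW_U\mathbf o\|\le4P\bar MV+O(\|g\|).$$

*Proof.* Reversal preserves the independence property in Lemma 1, so it suffices to treat a frame. Consider parallel mode first.

The $h^k$ coefficient of $\Phi_U$ is a combination of words of length $k$ in the letters $X_i$. The coefficient of a word depends only on the visit times of the clients occurring in it. For $k\le3$, we may therefore assume that all visit times are independent.

We replace the visits one at a time. A visit of client $i$ is replaced by a term $hX_i$ at each of the $m_i$ times in its stratum. Fix the other visits, average over this one, and compare the products over the stratum before and after replacement.

- Words with at most one $X_i$ have equal coefficients, because the mean mass at each time is $1$.
- The word $X_i^2$ has equal coefficients, because $\theta m_i^2/2=\binom{m_i}{2}$.

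The difference is thus $O(h^3)$, and its cubic words contain $X_i$ at least twice. The factors outside the stratum are $I+O(h)$, so they do not change its leading term.

Now average over the other visits. Every other client has mean mass $1$ at each time, whether or not it has been replaced. With $X_{-i}=X-X_i$, the expected difference is
$$h^3\big(\alpha_1X_i^2X_{-i}+\alpha_2X_iX_{-i}X_i+\alpha_3X_{-i}X_i^2+\alpha_4X_i^3\big)+O(h^4).$$
Each $\alpha_k$ is a difference of two numbers in $[0,m_i^3]$. Each of the four words maps $\mathbf o$ to a vector of norm at most
$$p_iL^2\zeta_i+O(\|g\|)\le\bar M\zeta_i^2+O(\|g\|).$$
Client $i$ has $P/m_i$ visits, and after all replacements the product is $(I+hX)^P$. Summing the differences proves both claims.

For sequential mode, apply this argument to independent integer times with masses $2^km_i$ and scale $2^{-k}h$. The bounds are unchanged. As $k\to\infty$, the probability of a tie tends to zero and $\theta\to1$. The expected coefficient of each word therefore tends to that of a sequential frame. ∎

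**Lemma 4 (One Cycle).** *For small $h$, a cycle on the true losses moves $w$ to*
$$w^+=w-h\ell g+h^3\xi+O(h^2\|g\|+h^4).$$
*Here $\ell$ is the length of the cycle, $4BP\le\ell=O(1)$, $\|\xi\|=O(1)$, and*
$$\|\mathbb E\xi\|\le C\,BP\,\bar MV+O(\|g\|+h).$$

*Proof.* *Quadratic model.* Each $U\in\{U_1,\dots,U_J\}$ occurs twice, in mirrored positions. The lengths preceding its two copies add up to $\ell-\ell_U$, as do the lengths following them. The matrix of the cycle is therefore
$$e^{h\ell X}+2h^2\sum_UZ_U+h^3\sum_U\big[(\ell-\ell_U)(XZ_U+Z_UX)+2W_U\big]+O(h^4).$$
Lemma 2 gives $\sum_UZ_U=-\Gamma^*X^2$. Applying the matrix to $\mathbf o$ yields the displacement
$$-h\ell g+h^3\sum_U(2W_U-\ell_UXZ_U)\mathbf o+O(h^2\|g\|+h^4). \tag{7}$$
By Lemma 3, the term of each frame in this sum has a mean of norm at most $8P\bar MV+O(\|g\|)$.

*Taylor remainder.* At a point $x$, the true and model gradients of $p_iF_i$ differ by at most $p_iM\|x-w\|^2/2$. All iterates in the cycle lie within $O(h)$ of $w$. Each gradient error enters the update with weight $hm/E$ and is propagated by a matrix $I+O(h)$. The true endpoint thus differs from the model endpoint by at most
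$$\frac{hM}{2}\sum_{\text{visits}}mp_i\max_x\|x-w\|^2+O(h^4), \tag{8}$$
where $x$ ranges over the points at which the visit evaluates gradients.

Consider a visit of client $i$ at time $t$ of a frame. Let $\Delta_j$ be the mass of client $j$ in this frame strictly before time $t$, minus $t$. Then $|\Delta_j|\le m_j$. Mass common to all clients moves the model only along $g$ to first order, so
$$\|x-w\|\le h\Big\|\sum_{j\ne i}\Delta_jg_j\Big\|+2hm_i\|g_i\|+O(h\|g\|+h^2).$$
Given client $i$'s visit times, the variables $\Delta_j$ with $j\ne i$ are centered and pairwise independent. Hence
$$\mathbb E\max_x\|x-w\|^2\le10h^2V+O(h^2\|g\|+h^3).$$
The weights $mp_i$ in a frame add up to $P$. Each frame therefore contributes at most $5h^3PMV+O(h^3\|g\|+h^4)$ to the mean of (8).

*Patches.* In a patch, a word of length $k\le3$ has coefficient at most $\ell_U^k$. Up to the error terms above, its contributions to (7) and (8) are at most
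$$Ch^3\ell_U^3\Big[L^2\sum_i\zeta_i+M\Big(\sum_i\zeta_i\Big)^2\Big]\le Ch^3\ell_U^3\bar MNV .$$
Here we used $G_{\min}\le\sum_i\zeta_i$. By (5), the expected total over patches is at most $Ch^3BP\bar MV$.

Let $h^3\xi$ be the cubic term in (7) plus the difference between the true and model endpoints. Adding the contributions of the $4BP$ executed frames and the patches proves the lemma. ∎

### 4.4 Convergence Result

**Theorem 1 (Fourth-Order Convergence).** *Let Assumptions 1–3 hold, $E\ge2$ and $0<Kq_i\le2$. Take $n_0$ sufficiently large in terms of the parameters. Then Algorithm 1 is stable. With $R=4BPn$, its first $n$ cycles use at most $16R$ rounds and produce a model $w$ with*
$$\mathbb EF(w)-F^*\le\frac{C\bar M^2}{\mu^5R^4}\Big(\sum_{i=1}^N\frac{p_i^2G_i^2}{K^2q_i^2}\Big)^2+O(R^{-6}). \tag{9}$$

*Proof.* All masses are $O(1)$ and $\theta\ge1/2$, so (2) holds for small $h$. Sequential mode uses $R\sum_i1/m_i\le16R$ rounds. Parallel mode uses at most $R+4N^3n\le2R$ rounds.

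Put $s=4BPh$. Smoothness and Lemma 4 give
$$F(w^+)\le F(w)-s\|g\|^2+h^3\langle g,\xi\rangle+O(h^2\|g\|^2+h^6).$$
We apply Young's inequality and $\|g\|^2\ge2\mu(F(w)-F^*)$ in two ways.

First, $\|\xi\|=O(1)$ gives, for every outcome,
$$F(w^+)-F^*\le(1-\mu s)(F(w)-F^*)+O(h^5).$$
For small $h$, the condition $F(w)-F^*\le LD^2$ therefore holds at the start of every cycle.

Second, the bound on $\|\mathbb E\xi\|$ gives, for small $h$,
$$\mathbb E[F(w^+)\mid w]-F^*\le(1-\mu s)(F(w)-F^*)+Csh^4\bar M^2V^2 .$$

Let $k=n+n_0$, and let $\delta_k$ be the expected error after $n$ cycles. Since $\mu s=6/k$,
$$\delta_{k+1}\le\Big(1-\frac6k\Big)\delta_k+\frac Q{k^5},\qquad Q=\frac{C\bar M^2V^2}{\mu^5(4BP)^4}.$$
Induction gives $\delta_k\le Qk^{-4}+LD^2(n_0/k)^6$. Finally, $V\le64\sum_i\zeta_i^2/(Kq_i)^2$. ∎

The theorem has two useful implications.

- The sampling term in (9) involves $p_i^2G_i^2/(Kq_i)^2$, whereas the term in [1] involves $p_i^2G_i^2/(Kq_i)$. This changes the optimal frequencies.
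- The order $R^{-4}$ needs only a constant overlap matrix, since $\|\xi\|=O(1)$ suffices for it. For example, take a block design with blocks of size $K$ in which all pairs occur equally often. Use its blocks as cohorts, with unit masses and $\theta=(N-K)/(N-1)$. This single unit can replace all frames and patches, with the cycle length in place of $4BP$. A projective plane gives a deterministic cycle of only $4N$ rounds.

## 5 Optimal Client Sampling

### 5.1 Optimizing the Frequencies

Define
$$\Lambda=\Big(\sum_i(\zeta_ic_i)^{2/3}\Big)^{3/2},\qquad q_i^*=\frac{(\zeta_i^2/c_i)^{1/3}}{\sum_j(\zeta_j^2/c_j)^{1/3}} .$$
Let $\bar T=K\sum_iq_i^*c_i$, which is the approximate round time used in [1]. The *straggling factor* is
$$\rho=\frac{\min\{\max_i\tau_i,\ K\sum_iq_i^*\tau_i\}}{\bar T}\le K.$$

**Theorem 2 (Achievable Time).** *If $E\ge2$ and $Kq_i^*\le2$ for all $i$, then for small $\epsilon$,*
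$$T^*(\epsilon)\le C(1+\rho)\frac{\bar M^{1/2}\Lambda}{\mu^{5/4}\epsilon^{1/4}} .$$

*Proof.* Run Algorithm 1 with $q=q^*$, and recall that $1/m_i\le Kq_i^*/4$. By (3), a parallel frame takes expected time at most $P(1+\rho)\bar T$. A sequential frame takes time
$$P\sum_i\frac{\tau_i+t_i/f_{\rm tot}}{m_i}\le16P\bar T.$$
In parallel mode, the patches of a cycle take time at most $4N^2K\sum_ic_i\le N^2KP\bar T\le BP\bar T$. The expected total time is therefore at most $C(1+\rho)\bar TR$.

By (9), it suffices to take
$$R\le \frac{C\bar M^{1/2}}{K\mu^{5/4}\epsilon^{1/4}}\Big(\sum_i\frac{\zeta_i^2}{q_i^{*2}}\Big)^{1/2}$$
for a suitable number of cycles. Direct substitution gives $(\sum_iq_i^*c_i)(\sum_i\zeta_i^2/q_i^{*2})^{1/2}=\Lambda$. ∎

Cohorts of size one are always allowed, and the frequency condition is automatic for $K=1$. Thus $T^*(\epsilon)=O(\epsilon^{-1/4})$ for all parameters whenever $E\ge2$.

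### 5.2 Lower Bound for Every Sampling Rule

Let $\Lambda_K$ be defined like $\Lambda$, but with the $K$ largest terms of the sum deleted. Let $p^{(K)}$ be the sum of the $K$ largest weights, let $\zeta=(\zeta_i)_i$, and put
$$\gamma=\min\Big\{1,\ \frac{G_{\min}(1-p^{(K)})}{\sqrt K\,\|\zeta\|}\Big\}.$$
Both $\Lambda_K$ and $\gamma$ are positive for every $K<N$.

**Theorem 3 (Lower Bound).** *Let $L\ge20\mu$. There is a real-analytic instance in dimension $N+1$ on which, for all small $\epsilon$, every stable run with $F(w_R)-F^*\le2\epsilon$ takes time at least*
$$\frac{\gamma^{5/2}}{C}\cdot\frac{M^{1/2}\Lambda_K}{\mu^{5/4}\epsilon^{1/4}} .$$
*This remains true if $E$ varies with the client and round, or if the output is any convex combination of the global iterates. The same bound, with a larger $C$, holds for $T^*(\epsilon)$.*

*Proof.* The model is $w=(y,z)\in\mathbb R^N\times\mathbb R$. Partial participation forces $y$ to fluctuate, and every fluctuation pushes $z$ in the same direction. There are five steps.

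**Step 1: The instance.** Let $e_i$ be the coordinate vectors, and put
$$v=\frac\gamma2\zeta,\qquad \nu=\|v\|,\qquad d_i=\frac\gamma2G_ie_i-v .$$
Then $\sum_ip_id_i=0$. Also $\|d_i\|\le G_i$, because $\gamma\|\zeta\|\le G_{\min}$.

Write $x_-$ for the coordinatewise negative part of $x$. Suppose $|S|\le K$, $b_i\ge0$ and $s=\sum_{i\in S}b_i$. For $i\in S$, coordinate $i$ of $\sum_{j\in S}b_jd_j$ is $\gamma G_i(b_i-p_is)/2$. Since $\sum_{i\in S}(b_i-p_is)\ge(1-p^{(K)})s$, Cauchy–Schwarz gives
$$\Big\|\Big(-\sum_{i\in S}b_id_i\Big)_-\Big\|\ge\gamma\nu s. \tag{10}$$

Let $\psi_0(y,z)=\tanh(z)\,\|y\|^2/(1+\|y\|^2)$. Its second and third derivatives are bounded in operator norm by some $C_0\ge2$. This constant is independent of $N$, because $\psi_0$ is radial in $y$. With $\omega=\mu/M$, define
$$\psi(w)=\frac{\mu\omega^2}{C_0}\psi_0(w/\omega),\qquad F_i(w)=\mu\|w\|^2+\psi(w)+\langle d_i,y\rangle,$$
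and start at $w_0=(0,-D)$. The Hessians lie between $\mu I$ and $3\mu I$ and are $M$-Lipschitz. The minimizer is $w^*=0$, so Assumptions 1–3 hold.

The gradient has the form
$$\nabla F_i(w)=(\lambda y+d_i,\ 2\mu z+\phi),$$
where $\lambda=\lambda(w)\in[\mu,3\mu]$ and $0\le\phi=\phi(w)\le\mu\omega$. Since $\operatorname{sech}^2(1)>2/5$,
$$\phi(w)\ge\frac{Mx^2}{5C_0}\qquad\text{if } |z|\le\omega \text{ and } 0\le x\le\min\{\|y\|,\omega\}. \tag{11}$$

**Step 2: One round.** Consider a client with step $\eta$, and let $\lambda_l$ be the value of $\lambda$ at its $l$th local iterate. Its local iterates satisfy
$$y^{(j)}=\pi_j(y_r-\kappa_jd_i),\qquad \pi_j=\prod_{l<j}(1-\eta\lambda_l),\qquad \kappa_j=\sum_{l<j}\frac{\eta}{\pi_{l+1}}. \tag{12}$$
By (2), $\pi_j\in[1/2,1]$ and $\pi_E\kappa_E\in[\eta E/2,\eta E]$. Telescoping gives $1-\pi_E\le3\mu\pi_E\kappa_E$.

Put $b_{ri}=a_{ri}\pi_E\kappa_E$, and call $s_r=\sum_ib_{ri}\le1/L$ the *size* of round $r$. For some $\bar\lambda_r\in[0,3\mu]$,
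$$y_{r+1}=(1-\bar\lambda_rs_r)y_r+s_rv-\frac\gamma2\sum_{i\in S_r}b_{ri}G_ie_i. \tag{13}$$

Let $u_r=-z_r$. Unrolling the local recursion for $z$ shows that $u_r>0$ and
$$u_{r+1}\ge e^{-8\mu s_r}u_r+\frac12\sum_{i\in S_r}a_{ri}\eta_{ri}\sum_{j<E}\phi_{rij}, \tag{14}$$
where $\phi_{rij}$ is the value of $\phi$ at the corresponding local iterate. Here we used $\sum_ia_{ri}\eta_{ri}E\le2s_r$ and $1-4\mu s_r\ge e^{-8\mu s_r}$.

The accuracy assumption gives $u_R\le2\sqrt{\epsilon/\mu}$, and we use nothing else about the output. If the output is a convex combination, some iterate satisfies this inequality, and we stop the run there.

By (14), $\sum_{r<R}s_r\ge(8\mu)^{-1}\log(D/u_R)$. For small $\epsilon$, we can therefore choose a final window of rounds whose total size lies in $[1/\mu,2/\mu]$. In this window $u_r\le e^{16}u_R$, and all local iterates satisfy $|z|\le u_r+\mu\omega/L\le\omega$. From now on we consider only this window.

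**Step 3: Few rounds start far from $y=0$.** Let $\delta\le\omega$ be a radius to be chosen. Call round $r$ *far* if $\|y_r\|>\delta$.

In a far round, at least a quarter of each client's gradient evaluations have $\|y^{(j)}\|\ge\delta/8$. To see this, call $j$ exceptional if $\|y_r-\kappa_jd_i\|<\|y_r\|/4$. By (12), every other index has the stated property. If there are exceptional indices, let $j_1\ge1$ and $j_2$ be the first and last. The increments of $\kappa_j$ lie in $[\eta,2\eta]$, so
$$2j_1\eta\|d_i\|>\tfrac34\|y_r\|,\qquad (j_2-j_1)\eta\|d_i\|<\tfrac12\|y_r\|.$$
Thus there are at most $7j_1/3$ exceptional indices, and they are preceded by $j_1$ others. This proves the claim.

Let $s_{\rm far}$ be the total size of the far rounds. By (11) and (14), $u_R\ge M\delta^2s_{\rm far}/C_1$ for a universal $C_1$. Choose
$$\delta^2=\frac{40C_1\sqrt{\epsilon\mu}}{\gamma M}. \tag{15}$$
Then $s_{\rm far}\le\gamma/(20\mu)$. For small $\epsilon$, we have $\delta\le\omega$ and $\delta<v_i/(6\mu)$ for all $i$.

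**Step 4: Most of the remaining size lies in short rounds.** Call a round that is not far *long* if $\gamma\nu s_r>4\delta$, and *short* otherwise. Put $n_r=\|(y_r)_-\|$.

After a long round, (10) and (13) give $n_{r+1}\ge\gamma\nu s_r-\delta\ge\frac34\gamma\nu s_r$. In every round $l$, (13) gives
$$n_{l+1}\ge(1-3\mu s_l)n_l-\nu s_l .$$
Suppose the rounds strictly between the long round $r$ and a later round $r'$ have total size $x\le\gamma s_r/4$. Then
$$n_{r'}\ge(1-3\mu x)\tfrac34\gamma\nu s_r-\nu x>\delta,$$
so round $r'$ is far.

Each long round is thus followed by consecutive far rounds of total size at least $\gamma s_r/4$, unless the run ends first. That exception applies to at most one long round. The total size $\sigma$ of the short rounds therefore satisfies
$$\sigma\ge\frac1\mu-s_{\rm far}-\frac{4s_{\rm far}}\gamma-\frac1L\ge\frac1{2\mu}.$$

**Step 5: Short rounds require frequent visits.** Lay the rounds along a line, giving round $r$ an interval of length $s_r$. For $i\notin S_r$, interpolate coordinate $i$ by
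$$\tilde y_i=(1-\bar\lambda_rx)y_{r,i}+xv_i,\qquad 0\le x\le s_r .$$
Throughout a short round,
$$\sum_{i\notin S_r}\tilde y_i^2\le(\delta+\nu s_r)^2\le25\delta^2/\gamma^2. \tag{16}$$

Suppose client $i$ participates $k_i$ times. Its absences form at most $k_i+1$ stretches, and $\tilde y_i$ is continuous on each. In a round with $y_{r,i}\le v_i/(6\mu)$, its slope is at least $v_i/2$. Once $y_{r,i}>v_i/(6\mu)$, this inequality persists through the stretch by (13), and the stretch contains no further short round.

Consequently, for each $a>0$, the part of the short rounds where $i$ is absent and $|\tilde y_i|\le a$ has length at most $4a(k_i+1)/v_i$.

Let $\alpha_i\sigma$ be the total size of the short rounds without client $i$. Integrating over these rounds gives
$$\int\tilde y_i^2\ge\int_0^{\alpha_i\sigma}\Big(\frac{v_ix}{4(k_i+1)}\Big)^2dx=\frac{v_i^2\alpha_i^3\sigma^3}{48(k_i+1)^2}.$$
Summing over $i$, and using (16) and $\sigma\ge1/(2\mu)$, we obtain
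$$\sum_i\frac{v_i^2\alpha_i^3}{(k_i+1)^2}\le\Big(\frac{70\mu\delta}{\gamma}\Big)^2 .$$

Each round has at most $K$ clients, so $\sum_i(1-\alpha_i)\le K$, with $\alpha_i\in[0,1]$. Together with Hölder's inequality, this gives
$$\Big(\frac{\gamma\Lambda_K}{2}\Big)^{2/3}\le\sum_i\alpha_i(v_ic_i)^{2/3}\le\Big(\frac{70\mu\delta}{\gamma}\Big)^{2/3}\Big(\sum_ic_i(k_i+1)\Big)^{2/3}.$$
By (3), the run takes time at least
$$\frac12\sum_ic_ik_i\ge\frac{\gamma^2\Lambda_K}{280\mu\delta}-\frac12\sum_ic_i .$$
Substituting (15) proves the bound for small $\epsilon$.

Finally, a strategy feasible for P1 has error at most $2\epsilon$ with probability at least $1/2$. This gives the bound on $T^*(\epsilon)$. ∎

### 5.3 The Optimal Time and Its Properties

**Corollary 1 (Optimal Wall-Clock Time).** *Let $E\ge2$ and $L\ge20\mu$. For every $K<N$, we have $T^*(\epsilon)=\Theta(\epsilon^{-1/4})$ as $\epsilon\to0$.*

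*Suppose also that $MG_{\min}\ge L^2$, and that no $K$ clients dominate in the following sense:*

1. *$4K\sum_ip_i^2G_i^2\le G_{\min}^2$;*
2. *$Kq_i^*\le2$ for all $i$;*
3. *the $K$ largest numbers $(p_iG_ic_i)^{2/3}$ make up at most half of their total.*

*Then, for small $\epsilon$,*
$$\frac1C\cdot\frac{M^{1/2}\Lambda}{\mu^{5/4}\epsilon^{1/4}}\ \le\ T^*(\epsilon)\ \le\ C(1+\rho)\,\frac{M^{1/2}\Lambda}{\mu^{5/4}\epsilon^{1/4}} .$$

*Proof.* The first claim follows from Theorem 3 and the observation after Theorem 2. For the second, condition 1 gives $p^{(K)}\le(K\sum_ip_i^2)^{1/2}\le1/2$, and hence $\gamma=1$. Condition 3 gives $\Lambda_K\ge2^{-3/2}\Lambda$. Since $\bar M\le2M$, Theorems 2 and 3 give the result. ∎

For identical clients, the three conditions reduce to $K\le N/4$. The bounds match up to a universal constant whenever $\rho$ is bounded by one. This includes equal computation times and $K=1$, the two cases in which the round-time formula of [1] is exact. It also includes every upload-limited system with $\max_i\tau_i\le K\sum_iq_i^*t_i/f_{\rm tot}$.

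In these regimes the corollary gives three design principles.

- A client that costs eight times as much should be sampled half as often.
- Observing losses or gradients cannot improve the worst-case time by more than a constant factor.
- For identical clients, the time is proportional to $\sqrt N\,G\,(t/f_{\rm tot}+\tau/K)$. The gain from larger cohorts levels off near $K=\tau f_{\rm tot}/t$.

It remains to show that local steps are necessary. For $K=1$ and a constant step, the following order is known [9], [10]. We need it for all cohorts and varying steps.

**Theorem 4 (One Local Step).** *Let $E=1$, $K<N$ and $L\ge20\mu$. There is a quadratic instance on which every stable run satisfies $F(w_R)-F^*=\Omega(R^{-2})$. Hence $T^*(\epsilon)=\Omega(\epsilon^{-1/2})$.*

*Proof.* Take $d_i$ and $w_0$ from the proof of Theorem 3. With $\beta=\min\{\mu/\max_iG_i,\ 1/D\}$, set
$$F_i(y,z)=\mu\|y\|^2+4\mu z^2+(1+\beta z)\langle d_i,y\rangle .$$
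The Hessians lie between $\mu I$ and $9\mu I$, and $w^*=0$.

For one round, put $b_i=a_{ri}\eta_{ri}$, $s=\sum_ib_i$ and $d=\sum_ib_id_i$. Then $\beta\|d\|\le\mu s\le1/20$, and the increments are
$$\Delta y=-2\mu sy-(1+\beta z)d,\qquad \Delta z=-8\mu sz-\beta\langle d,y\rangle .$$
For $\Psi=\frac\beta2\|y\|^2-z-\frac\beta2z^2$, direct expansion gives
$$\Psi^+=(1-8\mu s)\Psi+\beta\mu s(2\|y\|^2+4z^2)+\frac\beta2\big(\|\Delta y\|^2-(\Delta z)^2\big).$$
We also have
$$\|\Delta y\|^2\ge\tfrac12\|d\|^2-\mu^2s^2(8\|y\|^2+2z^2),\qquad (\Delta z)^2\le\mu^2s^2(2\|y\|^2+128z^2).$$
Using $\mu s\le1/20$ and (10), we conclude that
$$\Psi^+\ge(1-8\mu s)\Psi+\tfrac14\beta\gamma^2\nu^2s^2 .$$

Let $\Pi_r=\prod_{r\le l<R}(1-8\mu s_l)\in(0,1]$. Telescoping gives $\sum_r\Pi_{r+1}s_r=(1-\Pi_0)/(8\mu)$. Since $\Psi(w_0)\ge D/2$, unrolling the recursion and applying Cauchy–Schwarz yields
$$\Psi(w_R)\ge\frac{\Pi_0D}{2}+\frac{\beta\gamma^2\nu^2(1-\Pi_0)^2}{256\mu^2R}=\Omega(1/R).$$
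Because $\Psi(w)\le\|w\|+\beta\|w\|^2/2$, we get $\|w_R\|=\Omega(1/R)$, which proves the error bound. The time bound follows from Markov's inequality, since each round takes time at least $\min_ic_i/2$. ∎

## 6 Conclusion and Future Work

For strongly convex losses with Lipschitz Hessians, the optimal order of stable FedAvg with partial participation is $R^{-4}$. It is attained by equalizing the weighted overlaps of all client pairs and letting client drift correct the diagonal. Further local steps, additional smoothness and full knowledge of the losses cannot improve this order. Under the conditions of Corollary 1 and bounded straggling, cube-root frequencies minimize the high-accuracy wall-clock time up to a universal constant.

Three limitations remain. When a few clients compute for much longer than a typical round, our bounds differ by the factor $1+\rho\le1+K$. The parallel schedule with sharp constants has a very long, although polynomial, cycle, and we have not optimized the accuracy at which its guarantee begins. Finally, minibatch noise adds a statistical error that is not analyzed here. Extending the characterization to moderate accuracy and noisy local gradients is a natural next step.

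## References

[1] B. Luo, W. Xiao, S. Wang, J. Huang, and L. Tassiulas, "Adaptive heterogeneous client sampling for federated learning over wireless networks," arXiv:2404.13804, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," *ICLR*, 2020.

[4] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," arXiv:2010.13723, 2020.

[5] C. Mohri, A. Globerson, H. Kaplan, T. Koren, and Y. Mansour, "Cost-aware learning," arXiv:2604.28020, 2026.

[6] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, "On the convergence of federated averaging with cyclic client participation," *ICML*, 2023.

[7] G. Malinovsky, S. Horváth, K. Burlachenko, and P. Richtárik, "Federated learning with regularized client participation," arXiv:2302.03662, 2023.

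[8] Y. Li and X. Lyu, "Sharp bounds for sequential federated learning on heterogeneous data," *JMLR*, vol. 26, 2025.

[9] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" *ICLR*, 2022.

[10] J. Cha, J. Lee, and C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," *ICML*, 2023.

[11] L. Shaw and P. A. Whalley, "Randomised splitting methods and stochastic gradient descent," arXiv:2504.04274, 2025.

[12] L. M. Nguyen, D. T. Phan, and J. Kalagnanam, "Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization," arXiv:2604.00260, 2026.

[13] G. Strang, "On the construction and comparison of difference schemes," *SIAM J. Numer. Anal.*, vol. 5, 1968.

[14] Q. Sheng, "Solving linear partial differential equations by exponential splitting," *IMA J. Numer. Anal.*, vol. 9, 1989.

[15] H. J. Sussmann, "Lie brackets and local controllability: A sufficient condition for scalar-input systems," *SIAM J. Control Optim.*, vol. 21, 1983.

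[16] A. M. Childs, A. Ostrander, and Y. Su, "Faster quantum simulation by randomization," *Quantum*, vol. 3, 2019.

[17] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[18] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," *NeurIPS*, 2023.

[19] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[20] Y. Dandi, L. Barba, and M. Jaggi, "Implicit gradient alignment in distributed and federated learning," *AAAI*, 2022.
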